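# A semiparametric Bernstein–von Mises theorem with infinite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the center of symmetry of an unknown density on the circle, and the shift between two samples, when the density may be so rough that its Fisher information is infinite. We construct one mixture of Gaussian priors, depending neither on the sample size nor on the roughness, whose marginal posterior is asymptotically normal with exact frequentist coverage. Its variance is the inverse of an explicit information, which we prove to be a sharp local minimax bound and which reduces to the classical one when Fisher's information is finite. If the Hellinger distance between the density and its translate by $t$ behaves like $t^H$ with $1/4<H<1$, the minimax rate is $n^{-3/(4H+2)}$. This is faster than $n^{-1/2}$ but slower than for a known density, and the posterior attains it with the exact constant. The proof rests on a general theorem in which local asymptotic normality is replaced by a condition on pairs of posterior draws.

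**Keywords** Bernstein–von Mises theorem, semiparametric efficiency, infinite Fisher information, center of symmetry, hierarchical Gaussian priors

**Mathematics Subject Classification** 62G05 · 62G20 · 62F15

The center of a symmetric density $p$ is the original example of semiparametric adaptation. If the Fisher information $I(p)$ is finite, the center can be estimated with asymptotic variance $1/(nI(p))$ whether or not $p$ is known [21, 1, 22]. Castillo [3] proved general semiparametric Bernstein–von Mises (BVM) theorems and applied them to the white noise form of this problem and to the alignment of two curves. He regards signals with one derivative as the largest region one can hope to cover, because the information is infinite beyond it. He also mentions the density form of the problem, and continuous mixtures of Gaussian priors, as further directions.

This paper is about what happens beyond that region. There is then no score function, and the classical variance bound is zero. We show that a sharp efficiency theory exists nevertheless. Write $I(p)=4\sum_k\xi_k^2w_k^2$, where the $w_k$ are the Fourier coefficients of $\sqrt p$ and the $\xi_k$ their frequencies. The quantity that replaces $nI(p)$ is obtained by multiplying each term by $ns/(1+s)$, where $s$ is the signal-to-noise ratio near that frequency. A single prior gives the BVM theorem with this information (Theorem 2), and no estimator does better locally uniformly (Theorem 3).

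The BVM theorems of [3, 2, 4, 17], those for symmetric errors in [5], and the recent result at rate $n^{-3/2}$ in [20] all concern models with a score function. For a jump at a support boundary, [14] obtains an exponential limit. On the frequentist side, [12] attains the Fisher information of the density smoothed at a scale of about $n^{-1/13}$. Under shape constraints of log-concave type, the rate for a known density is attained up to logarithms in [6] and without them in [25]. It is also shown in [6] that this rate is out of reach for general symmetric densities. To our knowledge, neither an exact efficiency bound nor a normal posterior limit was available for an unknown density with infinite information.

The closest precedents for our information concern a random Gaussian signal of known law, observed twice in Gaussian noise. A sum of the same form appears for time delays in [15], and [16] proves local asymptotic normality at rate $n^{-3/4}$ for Brownian motion. Here the nuisance is fixed and unknown, and the model is not Gaussian. For smooth signals in white noise, such shrinkage factors matter only at second order [8, 7]. Our prior is a relative of the block priors of [9]. Controlling a partition function by the overlap of two draws is a standard idea for spin glasses [23].

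Section 1 states the general theorem and Section 2 the results for rough densities. They are proved in Sections 3 and 4, using tools recalled in Section 5.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the $L^2$ norm, and $\lesssim$ for inequality up to a constant.

## 1 Statement

### 1.1 Models with a sign symmetry

Consider dominated models indexed by $(\theta,f)$, with $\theta$ in a compact interval $\Theta$ and log-likelihood $\ell_n$. The true value $(\theta_0,f_0)$ may depend on $n$, with $\theta_0$ in a fixed compact subset of the interior of $\Theta$.

**Prior, condition (P).** The prior is $\Pi=\pi_\theta\otimes\pi_f$, where $\pi_\theta$ has a continuous positive density on $\Theta$.

**Sign symmetry.** After a transformation that may depend on $\theta_0$, the observation $X$ is a pair $(S,\varepsilon)$. Under the true law, $\varepsilon_1,\dots,\varepsilon_n$ are independent fair signs, independent of $S$. The likelihood is $\prod_iL_i(\theta,f;S,\varepsilon_i)$, with $L_i(\theta_0,f;S,1)=L_i(\theta_0,f;S,-1)$.

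Wherever these factors are positive, we can write
$$\ell_n(\theta_0+h,f)-\ell_n(\theta_0,f)=A(h,f)+\langle\varepsilon,D(h,f)\rangle,$$
where $A\in\mathbb R$ and $D\in\mathbb R^n$ depend on the data only through $S$. So does the posterior of $f$ in the model where $\theta=\theta_0$ is known.

### 1.2 The general theorem

Let $I_n\to\infty$ and $\delta_n\to0$ be numbers with $\delta_n^2I_n\to\infty$. Let $\mathcal F_n$ be a set of nuisance values and $v$ a vector in $\mathbb R^n$, both determined by $S$. Put
$$R(h,f)=D(h,f)-hv,$$
and let $\rho_n$ be the posterior for known $\theta=\theta_0$, conditioned on $\mathcal F_n$. Limits are in probability under the true law.

**Concentration (C).** The factors $L_i(\theta_0+h,f;S,\pm1)$ are positive on $\{|h|\le\delta_n,\ f\in\mathcal F_n\}$, and the posterior mass of this set tends to 1.

**Information identity (I).** We have $|v|^2/I_n\to1$, $\max_iv_i^2/I_n\to0$ and
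$$\sup_{|h|\le\delta_n,\ f\in\mathcal F_n}\frac{\big|\,2A(h,f)+|R(h,f)|^2+h^2I_n\big|}{1+h^2I_n}\to0. \tag{1}$$

**Overlap (O).** For each fixed $t$ and $h=t/\sqrt{I_n}$, we have $\sup_{f\in\mathcal F_n}\sum_iR_i(h,f)^4\to0$ and
$$\iint\exp\langle R(h,f),R(h,\tilde f)\rangle\,d\rho_n(f)\,d\rho_n(\tilde f)\le1+o_P(1).$$

**Theorem 1** *Assume the sign symmetry and* **(P)**, **(C)**, **(I)**, **(O)**. *Let $\tilde\theta_n$ be the posterior median. Then*
$$\sup_B\big|\Pi(\theta\in B\mid X)-N(\tilde\theta_n,I_n^{-1})(B)\big|\to0,\qquad \sqrt{I_n}\,(\tilde\theta_n-\theta_0)\rightsquigarrow N(0,1). \tag{2}$$

### 1.3 Comments on the conditions and on confidence intervals

In a regular problem, $D(h,f)/h$ is close to the vector of true scores for all $f\in\mathcal F_n$. Then $R$ is negligible, (O) is automatic, and (I) plays the role of the local shape condition of [3].

Theorem 1 allows $R$ to be as large as $hv$, or larger. A posterior draw need not estimate any score. We only ask that the residuals of two independent draws be almost orthogonal. The term $|R|^2$ in (1) is then the curvature lost by integrating out $f$.

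By (2), the posterior $\alpha$-quantile is $\tilde\theta_n+\{\Phi^{-1}(\alpha)+o_P(1)\}/\sqrt{I_n}$. Equal-tailed credible intervals therefore have exact asymptotic coverage. Computing them requires no knowledge of $I_n$, or even of its order.

## 2 Applications

### 2.1 Two translation models

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Theta=[-\theta_*,\theta_*]$ with $0<\theta_*<1/4$. We observe an i.i.d. sample of size $n$ from one of two models.

*Center of symmetry* ($\kappa=1$). The variable $X_i$ has density $p(\cdot-\theta)$ on $\mathbb T$, with $p$ even. Put $e_k=\sqrt2\cos(2\pi k\,\cdot)$ and $\xi_k=2\pi k$.

*Two-sample shift* ($\kappa=2$). We observe a fair sign $\varepsilon_i$ and a variable $X_i$ with conditional density $p(\cdot-\varepsilon_i\theta)$, with $p$ arbitrary. Put $e_{2l-1}=\sqrt2\sin(2\pi l\,\cdot)$, $e_{2l}=\sqrt2\cos(2\pi l\,\cdot)$ and $\xi_{2l-1}=\xi_{2l}=2\pi l$.

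Divide the indices $k\ge1$ into bands $B_j=\{k_j,\dots,k_{j+1}-1\}$, where
$$k_1=1,\qquad k_{j+1}=k_j+d_j,\qquad d_j=\lceil k_j/\log(ek_j)\rceil .$$
Write $f_k=\int fe_k$ and $f_{[j]}=\sum_{k\in B_j}f_ke_k$. Fix any $\eta\in(0,1/4)$ and set
$$\|f\|_*=\sup_jk_j^{\eta}\|f_{[j]}\|_\infty .$$
This is finite if $f$ is Hölder of an order larger than $\eta$. The Hellinger modulus of $p$ is $\omega_p(t)=\|\sqrt p(\cdot+t)-\sqrt p\|$.

**Conditions (R).** For $H\in(1/4,1]$ and $L\ge1$, the class $\mathcal C(H,L)$ consists of the continuous densities of the model with $\sqrt p\ge1/L$, $\|\sqrt p\|_*\le L$, $\omega_p(1/2)\ge1/L$ and
$$\omega_p(s)\le L(s/t)^H\omega_p(t),\qquad 0<s\le t\le1/2. \tag{3}$$

Every positive density of minimal period 1 with finite Fisher information belongs to some $\mathcal C(1,L)$. Every positive density that is Hölder of order larger than $\eta$ and has $\omega_p(t)\asymp t^H$ on $(0,1/2]$ belongs to some $\mathcal C(H,L)$. This includes nowhere differentiable densities with the roughness of Brownian motion.

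**Information.** With $w=\sqrt p$, define
$$a_k=2\sqrt n\,w_k,\qquad s_j=\frac1{d_j}\sum_{k\in B_j}a_k^2,\qquad \lambda_j=\frac{s_j}{1+s_j},\qquad I_n(p)=\sum_j\lambda_j\sum_{k\in B_j}\xi_k^2a_k^2. \tag{4}$$
Under (R) this is finite. By monotone convergence, $I_n(p)/n$ increases to $I(p)\in(0,\infty]$.

**Prior.** Let $\gamma_j=\exp(-\sqrt{\log k_j})$ and $q_j=\frac12e^{-\gamma_jd_j}$. Independently for each $j$, let $\tau_j$ be uniform on $(0,1)$ with probability $q_j$, and zero otherwise. Given $\tau$, draw independent $u_k\sim N(0,\tau_j)$ for $k\in B_j$. Let $\mu$ be the law of $u=\sum u_ke_k$, which is almost surely a finite sum.

The prior on $u$ is the probability measure proportional to
$$\mathbf 1\{\|u\|<1\}\exp(-e^{\|u\|_*})\,d\mu(u),$$
and the density is $p=w_u^2$, where $w_u=\bar w_u+u$ and $\bar w_u=(1-\|u\|^2)^{1/2}$. The prior on $\theta$ satisfies (P). Nothing here depends on $n$, $H$ or $L$.

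**Theorem 2** *In both models, for every $H\in(1/4,1]$ and $L\ge1$, the conclusion* (2) *holds with $I_n=I_n(p_0)$, uniformly over $p_0\in\mathcal C(H,L)$ and $\theta_0$ in compact subsets of the interior of $\Theta$.*

### 2.2 Efficiency

Fix $p_0\in\mathcal C(H,L)$ and an interior point $\theta_0$. Let $\mathcal P_n$ be the set of $p\in\mathcal C(H,2L)$ such that $\sqrt p$ and $\sqrt{p_0}$ have the same $L^2$ norm in every band, and the same coefficients in the bands with $k_j\le n^{1/4}$. We shall see that, uniformly over $p\in\mathcal P_n$ and $0<t\le1/2$,
$$\|p-p_0\|_\infty\to0,\qquad \omega_p(t)/\omega_{p_0}(t)\to1,\qquad I_n(p)/I_n(p_0)\to1. \tag{5}$$

**Theorem 3** *Let $I_n=I_n(p_0)$. For every $M>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\sqrt{I_n}|\theta-\theta_0|\le M,\ p\in\mathcal P_n}E_{\theta,p}\big[I_n(T_n-\theta)^2\wedge4M^2\big]\ \ge\ \frac{M^2}{M^2+\pi^2}.$$

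By Theorem 2 and (5), the corresponding risk of the posterior median is at most $1+o(1)$. Letting $M\to\infty$ shows that the bound is sharp. Knowing the band norms of $\sqrt{p_0}$ would thus bring no gain.

For a power modulus the constant is explicit. Given $1/4<H<1$ and $\sigma>0$, put
$$I_n^*=\frac{\kappa}{(4H+2)\sin\frac{2\pi(1-H)}{2H+1}}\left(\frac{8\,\Gamma(2H+1)\sin(\pi H)\,\sigma^2n}{\kappa}\right)^{3/(2H+1)}.$$
For a function $\psi$ tending to 0 at 0, let $\mathcal D$ be the set of $p\in\mathcal C(H,L)$ with $|\omega_p(t)^2/(\sigma^2t^{2H})-1|\le\psi(t)$ on $(0,1/2]$.

**Corollary 1** *There are a constant $L_0$ and a function $\psi_0$ tending to 0 at 0 such that, if $L\ge L_0$ and $\psi\ge\psi_0$, then for every nondegenerate compact interval $\Theta'$ interior to $\Theta$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta\in\Theta',\ p\in\mathcal D}E_{\theta,p}\big[I_n^*(T_n-\theta)^2\wedge M\big]=1 .$$
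*For the posterior median, the supremum is at most $1+o(1)$ for every $M$.*

For the center of symmetry with $H=1/2$, this gives $I_n^*=4\sqrt2\,\sigma^3n^{3/2}$.

### 2.3 Discussion and perspectives

*Loss of adaptation.* If $p\in\mathcal D$ is known, $\theta$ can be estimated at rate $n^{-1/(2H)}$, see [13]. Since
$$\frac12<\frac{3}{4H+2}<\frac1{2H}\qquad(H<1),$$
an unknown shape costs a power of $n$, although roughness still helps.

*Comparison with the approach in [3].* That approach needs a likelihood expansion whose error depends negligibly on $\theta$, and Section 1.7 of [3] explains the difficulty with remainders that grow with the nuisance error. Our Gaussian expansion (Lemma 3) has an error bound that is a positive power of $n$. It serves only to transfer very small probabilities from a Gaussian mixture to the posterior. The remaining precision comes from the signs. In particular, no $n^{-1/4}$ rate for the nuisance is needed.

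*Scope.* The bound is a minimax statement over densities with a given spectrum. A density known to be rough only at a few cusps can be located faster. We do not treat the real line, or densities with zeros or jumps. The restriction $H>1/4$ is intrinsic to (4): if $w_k^2\asymp k^{-1-2H}$ with $H\le1/4$, then $I_n(p)=\infty$ for every $n$. The form of an optimal posterior in that range remains open.

## 3 Proof of Theorem 1

Put $\Delta_n=\langle\varepsilon,v\rangle/\sqrt{I_n}$. By (I) and Lindeberg's theorem given $S$, $\Delta_n\rightsquigarrow N(0,1)$. By (C) we may condition the posterior on $\{|h|\le\delta_n,\ f\in\mathcal F_n\}$. By (P), the density of $t=h\sqrt{I_n}$ is then proportional, up to a uniform factor $1+o(1)$, to $e^{t\Delta_n}Y(t)$, where
$$Y(t)=\mathbf 1\{|h|\le\delta_n\}\int\exp\{A(h,f)+\langle\varepsilon,R(h,f)\rangle\}\,d\rho_n(f).$$

Let $E_S$ denote expectation given $S$. Since $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, conditions (I) and (O) give $E_SY(t)\to e^{-t^2/2}$ for fixed $t$. They also give
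$$E_SY(t)^2\le e^{-t^2+o_P(1)}\iint e^{\langle R(h,f),R(h,\tilde f)\rangle}d\rho_n\,d\rho_n\le e^{-t^2}+o_P(1).$$
Hence $E_S|Y(t)-e^{-t^2/2}|\to0$.

On the $S$-measurable event where the supremum in (1) is at most $1/2$, we have $E_SY(t)\le e^{1-t^2/4}$ for all $t$. Fubini's theorem and dominated convergence then yield, for every $M$,
$$\int e^{M|t|}\,|Y(t)-e^{-t^2/2}|\,dt\to0 .$$
As $\Delta_n$ is bounded in probability, the posterior of $t$ is within $o_P(1)$ of $N(\Delta_n,1)$ in total variation. Its median is therefore $\Delta_n+o_P(1)$, and (2) follows. □

## 4 Applications: proofs

In the symmetric model, draw independent fair signs and replace $X_i$ by $(\varepsilon_iX_i,\varepsilon_i)$. This leaves the likelihood unchanged and produces the two-sample model with $p$ even. We work in that form throughout. The variables $S_i=X_i-\varepsilon_i\theta_0$ have density $p_0$ and are independent of the signs, and the likelihood at $\theta_0+h$ is $\prod_ip(S_i-\varepsilon_ih)$. Thus the sign symmetry holds.

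We write $w_0=\sqrt{p_0}=\bar w_0+u_0$ with $\bar w_0=\int w_0\ge1/L$. The modulus $\omega$ and the quantities in (4) refer to $p_0$. We use the following notation:

- $x\preceq y$ means $x\le n^{o(1)}y$.
- $x\ll y$ means $x\le n^{-c}y$ for some $c>0$ and all large $n$.
- $o_*(y)$ is a term whose absolute value is $\ll y$.

These bounds are uniform over $\mathcal C(H,L)$ and over the variables at hand. For random quantities they hold, with deterministic exponents, on events of probability tending to 1. In sums over $k$, a band quantity written without index, such as $\lambda$, is evaluated at the band containing $k$.

Only $O(\log m)$ bands start in $[m,2m]$, so $\sum_jk_j^{-c}<\infty$ for every $c>0$. By Bernstein's inequality for trigonometric polynomials, the $\eta/2$-Hölder constant of a function $f$ is therefore $\lesssim\|f\|_*$. The same inequality shows that the supremum norm of a trigonometric polynomial of degree $m$ is at most twice its maximum modulus over a grid of $O(m)$ points.

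### 4.1 Proof of Theorem 2

We verify the conditions of Theorem 1 along an arbitrary sequence of true parameters. We first locate the frequencies that carry the information. We then dominate the posterior by a Gaussian mixture, under which (I) and (O) reduce to statements about quadratic forms.

#### 4.1.1 The critical frequency

Parseval's identity, followed by averaging over $(0,t)$, gives
$$\omega(t)^2=4\sum_kw_{0,k}^2\sin^2(\xi_kt/2),\qquad \sum_kw_{0,k}^2(1\wedge k^2t^2)\lesssim\frac1t\int_0^t\omega^2. \tag{6}$$
By (R) and subadditivity of $\omega$, we have $t\lesssim\omega(t)\lesssim t^H$ on $(0,1/2]$. For large $n$ choose $K\ge2$ with $n\omega(1/K)^2=K$. Then (3) and (6) give
$$n^{1/3}\lesssim K\lesssim n^{1/(2H+1)}\ll n^{2/3},\qquad \sum_ka_k^2\Big(1\wedge\frac{k^2}{m^2}\Big)\lesssim K\Big(\frac Km\Big)^{2H}\quad(m\ge K). \tag{7}$$

Let $J$ be the last band with $k_J\le Ke^{2\sqrt{\log n}}$, and let $N=k_{J+1}-1$. Then $N\preceq K$ and $J\lesssim\log^2n$. Write $\langle b,\tilde b\rangle_\xi=\sum_{k\le N}\xi_k^2b_k\tilde b_k$, with norm $|\cdot|_\xi$. By (7), $|a|_\xi^2\preceq K^3$.

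Put $\beta_j=d_js_j\lambda_j$, so that $I_n\asymp\sum_jk_j^2\beta_j$. By (7), the bands with $k_j\le K$ contribute $O(K^3)$. Since $\beta_j\le(d_js_j)^2/d_j$, (7) also gives, for $l\ge0$,
$$\sum_{2^lK<k_j\le2^{l+1}K}k_j^2\beta_j\lesssim K^3\,2^{-l(4H-1)}(l+\log n). \tag{8}$$
Let $K'=K\exp\{(\log n)^{1/4}\}$. The sum of $k_j^2\beta_j$ over $k_j>K'$ is $o(K^3)$ by (8). The sum of $k_j^2\gamma_jd_j$ over $k_j\le K'$ is $\lesssim K^{3/2}+K'^3e^{-\sqrt{(\log K)/2}}=o(K^3)$. Hence
$$I_n\preceq K^3,\qquad\sum_{j>J}k_j^2\beta_j=o(K^3),\qquad\sum_jk_j^2(\beta_j\wedge\gamma_jd_j)=o(K^3). \tag{9}$$

For $\nu\in[0,1)^J$ define $x_j=(1-\nu_j)(1+s_j)$ and, with $\varphi(x)=x-1-\log x$,
$$P_j(\nu_j)=\tfrac12d_j\varphi(x_j)+\gamma_jd_j\mathbf 1\{\nu_j>0\}.$$
Its minimum $P_j^*$ is attained at some $\nu_j^*\in\{0,\lambda_j\}$, and $P_j^*\le\beta_j\wedge\gamma_jd_j$. Set
$$T(h,\nu)=\sum_{k\le N}\nu\,a_k^2\sin^2(\xi_kh),\qquad W(h,\nu)=\sum_{j\le J}(P_j(\nu_j)-P_j^*)+\tfrac12T(h,\nu).$$
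Since $\varphi(x)\ge(x-1)^2/(2\max(1,x))$ and $x_j\le1+s_j$,
$$d_j(1+s_j)(\nu_j-\lambda_j)^2=\frac{d_j(x_j-1)^2}{1+s_j}\le2d_j\varphi(x_j)\le4P_j(\nu_j). \tag{10}$$

**Lemma 1** (a) *We have $I_n\gtrsim K^3$. Both $\sum_{k\le N}\xi_k^2\lambda a_k^2$ and $\sum_{k\le N}\xi_k^2\lambda^2(1+a_k^2)$ equal $(1+o(1))I_n$.*

(b) *Fix $c>0$. Uniformly over $|h|\le1/4$ and $\nu$ with $W(h,\nu)\le Kn^{-c}$, we have $K^2h^2\lesssim n^{-c}$ and*
$$\sum_{k\le N}\xi_k^2\big\{(\nu-\lambda)^2(1+a_k^2)+|\nu-\lambda|\,a_k^2\big\}=o(I_n).$$

*Proof* Let $\nu$ be as in (b), or $\nu=\lambda$. In either case $\sum_{k_j\le MK}d_j\varphi(x_j)=o(K)$ for fixed $M$, because $\gamma_j\to0$.

Take $0<\alpha\le1/4$. If $\nu_j<\alpha$, then either $s_j\le4\alpha$ or $\lambda_j-\nu_j\ge\alpha$. By (7) and (10), the sum of $a_k^2$ over the bands with $k_j>MK$ or $\nu_j<\alpha$ is thus at most
$$CM^{-2H}K+8\alpha MK+o(K).$$
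Choose $M$, then $\alpha$, to make this at most $K/(2L^2)$. For $1/(2K)\le|t|\le1/4$ we have $\sum_ka_k^2\sin^2(\xi_kt)=n\omega(2|t|)^2\ge K/L^2$, and hence $T(t,\nu)\ge\alpha K/(2L^2)$. For smaller $t$, use $\sin^2(mx)\le m^2\sin^2x$ with $m=\lceil1/(2K|t|)\rceil$. This proves
$$T(t,\nu)\gtrsim K(1\wedge K^2t^2),\qquad |t|\le1/4.$$
The bound on $h$ in (b) follows. Taking $\nu=\lambda$ and $t\to0$ gives $I_n\gtrsim K^3$.

The first sum in (a) is now handled by (9). The terms $\lambda^2(1+a_k^2)$ and $\lambda a_k^2$ have equal sums over each band, and the absolute values of their differences sum to at most $2d_j$. The bands with $k_j\le\log n$ therefore change the weighted sum by $O(\log^3n)$. On the others $\xi_k/\xi_{k_j}\to1$ uniformly. This proves (a).

By (10) and (9), the first part of the sum in (b) is $\lesssim\sum k_j^2P_j^*+N^2Kn^{-c}=o(K^3)$. For the second, note that
$$|\nu_j-\lambda_j|d_js_j=\{d_j(1+s_j)(\nu_j-\lambda_j)^2\}^{1/2}\beta_j^{1/2},$$
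and apply the Cauchy–Schwarz inequality. □

#### 4.1.2 A first localization

For $\Lambda_n=n^{o(1)}$, let $U_n$ be the set of $u\in\mathrm{span}(e_1,\dots,e_N)$ with
$$\|u\|<1,\qquad\|u\|_*\le\log n,\qquad n\|w_u-w_0\|^2\le\Lambda_nK,$$
and let $\mathcal A_n=\{|h|\le\Lambda_n/K\}\times U_n$.

By (6) and (7), $n\omega(h)^2\preceq K$ whenever $|h|\preceq1/K$. Also, a function with $\eta/2$-Hölder constant $O(\log n)$ and $L^2$ norm $\ll1$ has supremum norm $\ll1$. So on $\mathcal A_n$,
$$n\|w_u(\cdot\pm h)-w_0\|^2\preceq K,\qquad\|w_u(\cdot\pm h)-w_0\|_\infty\ll1. \tag{11}$$

**Lemma 2** *If $\Lambda_n=n^{o(1)}$ is large enough, then $\Pi(\mathcal A_n\mid X)\to1$.*

*Proof* Consider $|h|\le n^{-2}$ and those $u$ that satisfy $|u_k-w_{0,k}|\le n^{-2}$ in the bands with $k_j\le K$ and vanish in the others. Then $\|u\|_*\le L+1$, and this set has prior mass at least $e^{-CK\log n}$. On it, $w_u(\cdot\pm h)/w_0\to1$ uniformly, and the squared Hellinger distance to the truth is $O(K/n)$ by (7). So are the first two moments of the log-likelihood ratio.

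The sieve $\{u\in\mathrm{span}(e_1,\dots,e_N),\ \|u\|_*\le\log n\}$, with $\theta$ free, has Hellinger entropy $O(N\log n)$ at radius $n^{-1/2}$. Its complement has prior mass $\lesssim e^{-n}+\sum_{j>J}q_j\lesssim e^{-K\log^2n}$. By (T1), the posterior concentrates on the part of the sieve where
$$n\big\||w_u|-w_0(\cdot\pm h)\big\|^2\preceq K\quad\text{for both signs}.$$

There $n\omega(2h)^2\preceq K$. As $\omega(t)=\omega(1-t)$ is bounded below for $1/2\le t\le4\theta_*$, we get $2|h|\le1/2$, and then $|h|\preceq1/K$ by (3). Hence $n\||w_u|-w_0\|^2\preceq K$, and $|w_u|-w_0\to0$ uniformly as in (11). So $w_u$ has no zero. Its mean is positive, so $|w_u|=w_u$. □

#### 4.1.3 A coarse Gaussian expansion

For a function $g(x,\varepsilon)$, let $\mathbb G(g)$ be the centered sum of the $g(S_i,\varepsilon_i)/w_0(S_i)$, divided by $\sqrt n$. For $k\le N$ put
$$z_k=\mathbb G(e_k),\quad z_k^*=\mathbb G(\varepsilon e_k'/\xi_k),\quad y_k=a_k+z_k,\quad y_k(h)=y_k\cos(\xi_kh)-z_k^*\sin(\xi_kh).$$
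The vector $y$ depends only on $S$. We identify $u\in U_n$ with $b=(2\sqrt n\,u_k)_{k\le N}$.

**Lemma 3** *There is a random $C_n$, free of $(h,u)$, such that on $\mathcal A_n$,*
$$\ell_n(\theta_0+h,u)=C_n+\langle b,y(h)\rangle-\tfrac12|b|^2-\tfrac12\{2\sqrt n(\bar w_u-\bar w_0)-\mathbb G(1)\}^2+o_*(K).$$

*Proof* Let $g(x,\varepsilon)=w_u(x-\varepsilon h)-w_0(x)$, and let $\|g\|^2$ include the average over $\varepsilon$. By (11), the log-likelihood ratio to the truth is
$$2\sum_i g/w_0-(1+o_*(1))\sum_ig^2/w_0^2,$$
with the functions evaluated at the data. By (11) and (T2), the last sum is $n\|g\|^2+o_*(K)$. Since $w_u$ and $w_0$ have norm 1, $E(g/w_0)=-\|g\|^2/2$. The ratio thus equals $2\sqrt n\,\mathbb G(g)-2n\|g\|^2+o_*(K)$. Now expand, using
$$e_k(x-\varepsilon h)=\cos(\xi_kh)e_k(x)-\varepsilon\sin(\xi_kh)e_k'(x)/\xi_k.\qquad\square$$

**Lemma 4** *We have $|\mathbb G(1)|\preceq1$ and, for all $j\le J$,*
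$$\Big|\sum_{B_j}(z_k^2-1)\Big|\preceq\sqrt{d_j},\qquad\Big|\sum_{B_j}a_kz_k\Big|\preceq\sqrt{d_js_j},\qquad\Big\|\sum_{B_j}z_ke_k\Big\|_\infty\preceq\sqrt{d_j}. \tag{12}$$
*Uniformly over $|h|\le\Lambda_n/K$ and $\nu\in[0,1]^J$,*
$$\sum_{k\le N}\nu\,(y_k(h)^2-y_k^2)=-T(h,\nu)+o_*(K), \tag{13}$$
$$\sum_{k\le N}\xi_k^2\,\nu\,(y_k^2-1-a_k^2)=o_*(K^3),\qquad |y|_\xi^2\preceq K^3,\qquad|y(h)-y|_\xi^2\preceq h^2K^5. \tag{14}$$

*Proof* The vector $(z,z^*)$ is a normalized sum of i.i.d. centered vectors with bounded coordinates. Its covariance is the identity, minus the rank one matrix $(w_{0,k}w_{0,l})$ in the $z$ block. A linear form therefore has variance at most the squared norm of its coefficients.

A sum of $m$ terms $z_k^2-1$, or $z_k^{*2}-1$, or $z_kz_k^*$, has mean $O(1)$. Separating diagonal and off-diagonal pairs of observations shows that its variance is $O(m^2/n+m)=O(m)$. Chebyshev's inequality and $J\preceq1$ give the bound on $\mathbb G(1)$ and the first two bounds in (12). The third follows from Bernstein's exponential inequality on a grid, since the summands have variance and supremum norm $O(d_j)$.

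Apply Chebyshev's inequality to all dyadic intervals of $\{1,\dots,N\}$, and write any interval as a union of $O(\log n)$ of them. Simultaneously over all intervals, the three quadratic sums are $\preceq K^{1/2}$ in absolute value, and the sums of $\xi_ka_kz_k$ and $\xi_ka_kz_k^*$ are $\preceq K^{3/2}$.

By Abel summation these bounds persist with weights whose maximum and total variation in $k$ are $\preceq1$. This covers products of $\nu$, $\xi_k/K$, $\sin(\xi_kh)$, $\cos(\xi_kh)$ and $K\sin(\xi_kh)/\xi_k$. Expanding the squares gives (13) and the first claim in (14), as well as $|y|_\xi^2+|z^*|_\xi^2\preceq K^3$. Finally, $|y_k(h)-y_k|\le\xi_k|h|(|y_k|+|z_k^*|)$. □

#### 4.1.4 Domination by a Gaussian mixture

Associate with $\tau$ the weights $\nu_j=4n\tau_j/(1+4n\tau_j)$. Let $Q_{h,\nu}$ be the law of
$$b_k=\nu\,y_k(h)+\sqrt\nu\,\zeta_k,\qquad k\le N,$$
with independent standard normal $\zeta_k$. Let $\bar\mu$ be the probability measure proportional to $\bigotimes_{j\le J}\{(1-q_j)\delta_0+\frac12\mathrm{Leb}_{(0,1)}\}$.

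**Lemma 5** *If $\Lambda_n=n^{o(1)}$ is large enough, there is $c\in(0,1/10)$ such that, with probability tending to 1,*
$$\mathbf 1_{\mathcal A_n}\,\Pi(dh,db\mid X)\le e^{Kn^{-2c}}\,dh\int e^{-W(h,\nu)/2}\,Q_{h,\nu}(db)\,d\bar\mu(\tau).$$
*The same bound, with $h=0$ and without $dh$, holds for the posterior with known $\theta_0$ conditioned on $U_n$.*

*Proof* On $U_n$ the bands beyond $J$ vanish. By Gaussian conjugacy, $\exp\{\langle b,y(h)\rangle-|b|^2/2\}$ times the $\mu$-law of the first $J$ bands is a constant multiple of $\int e^{F(h,\nu)}Q_{h,\nu}\,d\bar\mu$, where
$$F(h,\nu)=\tfrac12\sum_{k\le N}\nu\,y_k(h)^2+\sum_{j\le J}d_j\big\{\tfrac12\log(1-\nu_j)-\gamma_j\mathbf 1\{\nu_j>0\}\big\}.$$
Put $F^*=F(0,\nu^*)$. We omit this constant and $e^{C_n}$, which cancel in Bayes' formula.

*Numerator.* Up to a term free of $\nu$,
$$F(0,\nu)=-\sum_jP_j(\nu_j)+\tfrac12\sum_j(\nu_j-\lambda_j)\sum_{B_j}(y_k^2-1-a_k^2).$$
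By (12) and (10), the last term is $\preceq\sum_jP_j(\nu_j)^{1/2}\preceq(W(h,\nu)+K)^{1/2}$ in absolute value. Applying this to $\nu$ and $\nu^*$ and using (13), we obtain
$$F(h,\nu)\le F^*-W(h,\nu)/2+o_*(K).$$
The negative square in Lemma 3 and the weight $\exp(-e^{\|u\|_*})$ can only decrease the numerator.

*Denominator.* Take $|h|\le n^{-5}$. Take $\tau_j=0$ if $\nu_j^*=0$, and $0\le\tau_j-s_j/(4n)\le n^{-5}$ otherwise. Since $s_j/(4n)\le1-L^{-2}$, these $\tau$ have $\bar\mu$-mass at least $e^{-C\log^3n}$. For them $|\nu_j-\nu_j^*|\le4n^{-4}$ and $F(h,\nu)=F^*+o(1)$.

If $\nu_j^*=0$ then $\varphi(1+s_j)\le2$. Thus $(1-\nu_j^*)s_j\lesssim1$ in every band, and $\sum_{k\le N}(1-\nu)a_k^2\lesssim N$. Extend $b$ by zeros. By (7), (12) and Gaussian tail bounds, with $Q_{h,\nu}$-probability at least $1/2$,
$$|b-a|^2\preceq K,\qquad|\langle b-a,a\rangle|\preceq K+\sqrt n,\qquad\|u\|_*\le L+n^{o(1)}N^{\eta+1/2}n^{-1/2}\le L+1 .$$
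Then $|\|u\|^2-\|u_0\|^2|\preceq(K+\sqrt n)/n$. So $\|u\|<1$ and
$$n(\bar w_u-\bar w_0)^2\preceq K^2/n+1\ll K.$$
These bounds do not involve $\Lambda_n$, so $u\in U_n$ if $\Lambda_n$ is large enough. By Lemma 3, the likelihood integrated over $U_n$ is at least $e^{F^*-o_*(K)}$ for each $|h|\le n^{-5}$. Both claims follow. □

#### 4.1.5 Verification of (C)

With $c$ from Lemma 5, put $\delta_n=n^{-c/4}/K$. By Lemma 1, $\delta_n^2I_n\to\infty$, and $W(h,\nu)\le Kn^{-c}$ implies $|h|\le\delta_n$. Define
$$\hat b_k=\lambda\,y_k,\qquad\Psi(b)=|b-\hat b|_\xi^2-\langle b,y\rangle_\xi .$$
If $W(h,\nu)\le Kn^{-c}$, then by (14) and Lemma 1 the mean of $\Psi$ under $Q_{h,\nu}$ is
$$\sum_{k\le N}\xi_k^2\big\{(\nu-\lambda)^2(1+a_k^2)+\nu-\nu(1+a_k^2)\big\}+o_*(K^3)=-I_n+o(I_n).$$
Similarly, if $W(0,\nu)$ and $W(0,\tilde\nu)$ are at most $Kn^{-c}$, the mean of $\langle b-\hat b,\tilde b-\hat b\rangle_\xi$ under $Q_{0,\nu}\otimes Q_{0,\tilde\nu}$ is
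$$\langle(\nu-\lambda)y,(\tilde\nu-\lambda)y\rangle_\xi=o(I_n).$$

Both variables are quadratic polynomials in standard normals. Their linear parts have squared norm $\preceq K^5$. Their quadratic parts have operator norm $\preceq K^2$ and squared Hilbert–Schmidt norm $\preceq K^5$. By (T3), each deviates from its mean by more than $K^3n^{-c/4}$ with probability at most $e^{-Kn^{-c}}$.

Let $\alpha_n\to0$ slowly enough, and define the $S$-measurable set
$$\mathcal F_n=\{u\in U_n:\ |\Psi(b)+I_n|\le\alpha_nI_n\}.$$
In Lemma 5, the part of the mixture with $W>Kn^{-c}$ has mass at most $\exp(Kn^{-2c}-Kn^{-c}/2)$. The rest is controlled by the preceding deviation bounds. Together with Lemma 2 and (11), this proves (C).

The second part of Lemma 5 shows in the same way that the known-$\theta_0$ posterior on $U_n$ gives $\mathcal F_n$ mass tending to 1. Applied to two draws, it gives, with probability tending to 1,
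$$\rho_n\otimes\rho_n\big(|\langle b-\hat b,\tilde b-\hat b\rangle_\xi|>\alpha_nI_n\big)\le e^{-Kn^{-c}/4}. \tag{15}$$

#### 4.1.6 Verification of (I) and (O)

Define $V:\mathbb R^N\to\mathbb R^n$ by
$$(Vb)_i=-\frac1{\sqrt n}\sum_{k\le N}\frac{b_ke_k'(S_i)}{w_0(S_i)}=-\frac{2u'(S_i)}{w_0(S_i)} .$$
The functions $e_k'/(\xi_kw_0)$ are uniformly bounded and orthonormal in $L^2(p_0)$, and $N\ll n$. By (T4), for all $b$ and $\tilde b$,
$$\langle Vb,V\tilde b\rangle=\langle b,\tilde b\rangle_\xi+o_*(|b|_\xi|\tilde b|_\xi),\qquad\max_i(Vb)_i^2\lesssim\frac Nn|b|_\xi^2. \tag{16}$$
Set $v=V\hat b$. By (14), (16) and Lemma 1(a), $|v|^2/I_n\to1$ and $\max_iv_i^2\ll I_n$.

Let $u\in U_n$, $p=w_u^2$ and $|t|\le\delta_n$. The definition of $U_n$ and Bernstein's inequality for polynomials give
$$4n\|u'\|^2=|b|_\xi^2\preceq K^3,\quad n\|u''\|^2\preceq K^5,\quad n\|u'''\|^2\preceq K^7,\quad\|u'\|_\infty\ll K,\quad\|u''\|_\infty\ll K^2 .$$
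Put $\chi_1=(\log p)'(\cdot+t)-2u'/w_0$ and $\chi_2=(\log p)''(\cdot+t)-2u''/w_0$. By (11) and $K\delta_n\ll1$,
$$n\|\chi_1\|^2\ll K^3,\quad\|\chi_1\|_\infty\ll K,\qquad n\|\chi_2\|^2\ll K^5,\quad\|\chi_2\|_\infty\ll K^2 .$$
Applying (T2) to $\chi_1^2$ and $\chi_2$, and using $2\sqrt n\,\mathbb G(u'')=-\langle b,z\rangle_\xi$, we get $\sum_i\chi_1(S_i)^2\ll K^3$ and
$$\sum_i(\log p)''(S_i+t)=n\int(\log p)''(\cdot+t)\,w_0^2-\langle b,z\rangle_\xi+o_*(K^3).$$

Write $w=w_u(\cdot+t)$. Since $w_0^2/w=2w_0-w+(w-w_0)^2/w$, integration by parts gives
$$\int(\log w^2)''w_0^2=4\int w''w_0+2\int w'^2\Big(1-\frac{w_0^2}{w^2}\Big)+2\int w''\,\frac{(w-w_0)^2}{w}.$$
By (11), the last two terms are $o_*(K^3/n)$. In the first we may replace $w_0$ by its projection $\tilde w_0$ on frequencies up to $\xi_N$, for which $n\|\tilde w_0'\|^2\preceq K^3$. Replacing $t$ by 0 then costs at most $4|t|\,\|u''\|\,\|\tilde w_0'\|\ll K^3/n$. As $4n\int u''w_0=-\langle b,a\rangle_\xi$, we conclude that
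$$\sum_i(\log p)''(S_i+t)=-\langle b,y\rangle_\xi+o_*(K^3).$$

For $|h|\le\delta_n$, Taylor's formula reads
$$D_i(h,u)=-\frac h2\int_{-1}^1(\log p)'(S_i+sh)\,ds,\qquad A(h,u)=\frac{h^2}2\int_{-1}^1(1-|s|)\sum_i(\log p)''(S_i+sh)\,ds .$$
Thus $|R(h,u)-hV(b-\hat b)|^2\ll h^2K^3$. With (16), this gives for $u,\tilde u\in U_n$
$$\langle R(h,u),R(h,\tilde u)\rangle=h^2\{\langle b-\hat b,\tilde b-\hat b\rangle_\xi+o_*(K^3)\},\qquad 2A+|R|^2=h^2\{\Psi(b)+o_*(K^3)\}.$$
The second identity and the definition of $\mathcal F_n$ prove (I).

Now fix $t\in\mathbb R$ and let $h=t/\sqrt{I_n}$. Then $|R|^2\preceq1$ and $\max_i|R_i|\lesssim|h|(\|u'\|_\infty+\max_i|v_i|)\ll1$. Hence $\sum_iR_i^4\to0$ uniformly. By (15), the double integral in (O) is at most
$$\exp\{t^2\alpha_n+o(1)\}+\exp\{n^{o(1)}-Kn^{-c}/4\}\to1 .$$
This proves (O), and Theorem 2 follows from Theorem 1. □

### 4.2 Proof of Theorem 3

We rotate the high bands of $w_0$ at random and show that the resulting mixture has Fisher information at most $(1+o(1))I_n$.

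#### 4.2.1 A least favorable prior

Let $J_0$ be the last band with $k_{J_0}\le n^{1/4}$, and put $r_j=\|u_{0,[j]}\|$. By (6), $r_j\lesssim k_j^{-H}$.

For $p\in\mathcal P_n$, the first and third claims in (5) follow from $\sum_{j>J_0}k_j^{-\eta}\to0$ and from $\xi_k/\xi_{k_j}\to1$ on $B_j$. Bounding the oscillation of $\sin^2(\xi_kt/2)$ over each band gives
$$|\omega_p(t)^2-\omega(t)^2|\lesssim\sum_{j>J_0}r_j^2\Big(1\wedge\frac{k_j^2t^2}{\log(ek_j)}\Big). \tag{17}$$
By (6) at $t/\sqrt{\log n}$ and (3), this is $\lesssim(\log n)^{-H}\omega(t)^2$. This completes the proof of (5). Note that (17) uses only the equalities of coefficients and band norms.

For $j>J_0$, let the $g_j$ be independent, with $g_j$ uniform on the sphere of radius $r_j$ in $\mathrm{span}(e_k,\ k\in B_j)$. Put
$$w_{\rm lo}=\bar w_0+\sum_{j\le J_0}u_{0,[j]},\qquad g=\sum_{j>J_0}g_j,\qquad w=w_{\rm lo}+g .$$
Then $\|w\|=1$. Each $g_j(x)$ is sub-Gaussian with variance factor $O(r_j^2)$. Since $H>1/4$, a union bound over grids shows that the event
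$$\Omega=\{\|g_j\|_\infty\le k_j^{-1/4}\text{ for all }j>J_0\}$$
has probability at least $1-e^{-n^{c'}}$ for some $c'>0$. On $\Omega$ we have $\|g\|_\infty\ll1$ and, by (17), $w^2\in\mathcal P_n$ for large $n$.

Let $p=(1-n^{-2})w^2+n^{-2}$. Using $p$ in place of $w^2$ changes the law of the sample by at most $1/n$ in total variation. After averaging over $g$, the data have density $2^{-n}\mathsf m(x-\theta\varepsilon)$, where $\mathsf m(s)=E\prod_ip(s_i)$.

Given $g$, let $S_1,\dots,S_n$ be i.i.d. with density $p$. A hat now denotes conditional expectation given $S_1,\dots,S_{n-1}$. The score for $\theta$ is $-\sum_i\varepsilon_i\partial_i\log\mathsf m$. By independence of the signs and exchangeability, the Fisher information of the mixture is
$$\mathcal J_n=n\,E\int\hat p'^{\,2}/\hat p. \tag{18}$$
The bounds below show that the weak derivative $\hat p'$ exists and that (18) is finite. Hence $\sqrt{\mathsf m}$ has square-integrable weak derivatives, and the mixture model is absolutely continuous in $\theta$ and differentiable in quadratic mean.

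#### 4.2.2 Two inequalities on spheres

**Lemma 6** *Let $j>J_0$ and $s_j'=s_jd_j/(d_j-1)$. Then*
$$E\|\hat g_j\|^2\le r_j^2\,s_j'/(1+s_j').$$
*If $Y$ is a polynomial in the coefficients of $g_l$, $l\le j$, with mean zero in $g_j$, then $E\hat Y^2\le(1\wedge s_j')\,EY^2$.*

*Proof* Write $d=d_j$ and $r=r_j$. We may assume $r>0$, and then $s_j'=4nr^2/(d-1)$. Let $Z$ be the spherical gradient of $\sum_{i<n}\log p(S_i)$ with respect to $g_j$. Every tangent vector $e$ satisfies $\int we=0$. So, given $g$, the variable $\langle Z,e\rangle$ is centered with variance at most $4n\|e\|^2$.

Let $\Delta$ be the Laplacian on the sphere, and let $U$ solve $-\Delta U=Y$. Integrating by parts on the sphere, conditionally on the data and the other bands, gives
$$\hat Y=E[\langle\nabla U,Z\rangle\mid S_1,\dots,S_{n-1}].$$
The first nonzero eigenvalue of $-\Delta$ is $(d-1)/r^2$. Hence $E\hat Y^2\le4nE\|\nabla U\|^2\le s_j'EY^2$. The bound $E\hat Y^2\le EY^2$ is Jensen's inequality.

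For the coordinate functions the same identity reads $(d-1)\hat g_j/r^2=\hat Z$. Put $x=E\|\hat g_j\|^2/r^2$. Since $Z$ is orthogonal to $g_j$,
$$(d-1)x=E\langle\hat g_j-xg_j,Z\rangle\le\{r^2x(1-x)\}^{1/2}\{4n(d-1)\}^{1/2}.$$
Thus $x\le s_j'(1-x)$, which is the first claim. □

#### 4.2.3 Conclusion

We have
$$\hat p'=(1-n^{-2})\big\{2w_{\rm lo}\hat w'+2w_{\rm lo}'\hat g+(\widehat{g^2})'\big\}. \tag{19}$$
Since $\sum_{B_j}(1-\lambda_j)a_k^2\le d_j$, replacing $\lambda_j$ by 1 for $j\le J_0$ increases $I_n$ by $O(n^{3/4})=o(I_n)$. Lemma 6 therefore gives
$$4nE\|\hat w'\|^2\le(1+o(1))I_n,\qquad n\|w_{\rm lo}'\|^2\lesssim I_n .$$
Put $\varrho^2=n^{-1}+\sum_{j>J_0}r_j^2$, so that $\varrho\ll1$. As $Eg(x)^2\le2\varrho^2$ for every $x$, we get $nE\|w_{\rm lo}'\hat g\|^2\ll I_n$.

For the last term of (19), write
$$g^2=\sum_{j>J_0}(Y_j+Eg_j^2),\qquad Y_j=g_j^2-Eg_j^2+2g_j\sum_{J_0<l<j}g_l .$$
The series converges in mean square. Each $Y_j$ is a trigonometric polynomial of degree $O(k_j)$, has mean zero in $g_j$, and satisfies $EY_j(x)^2\lesssim\varrho^2r_j^2$. The function $Eg_j^2=r_j^2d_j^{-1}\sum_{B_j}e_k^2$ has a derivative of norm $O(k_jr_j^2d_j^{-1/2})$, and $r_j^2/d_j\le\varrho^2(1\wedge s_j)$. Lemma 6, applied at each $x$, gives
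$$nE\|(\hat Y_j+Eg_j^2)'\|^2\lesssim\varrho^2\,nk_j^2r_j^2(1\wedge s_j)\lesssim\varrho^2k_j^2\beta_j. \tag{20}$$
By (8) and the Cauchy–Schwarz inequality in each octave, $\sum_jk_j\beta_j^{1/2}\preceq K^{3/2}$. The triangle inequality then gives $nE\|(\widehat{g^2})'\|^2\ll I_n$.

Let $\Omega'$ be the event that $\Omega$ has conditional probability at least $1-1/n$ given $S_1,\dots,S_{n-1}$. On $\Omega'$ we have $\hat p\ge(1-o(1))w_{\rm lo}^2$, so $\Omega'$ contributes at most $(1+o(1))I_n$ to (18).

The complement of $\Omega'$ has probability at most $ne^{-n^{c'}}$, and on it we use $\hat p\ge n^{-2}$. Split the series
$$\widehat{w^2}=w_{\rm lo}^2+\sum_{j>J_0}(2w_{\rm lo}\hat g_j+\hat Y_j+Eg_j^2)$$
at $k_j=n^C$. The derivative of the first part is bounded by a fixed power of $n$. By Lemma 6, (20) and (8), the derivative of the second part has expected squared norm at most $n^{-4}$ if $C$ is large. The complement thus contributes $o(1)$, and
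$$\mathcal J_n\le(1+o(1))I_n .$$

Give $\theta$ the squared cosine prior on $\{\sqrt{I_n}|\theta-\theta_0|\le M\}$, whose information is $\pi^2I_n/M^2$, and project $T_n$ on this interval. The loss $I_n(\cdot-\theta)^2$ of the projected estimator is at most $I_n(T_n-\theta)^2\wedge4M^2$. By (T5), its Bayes risk is at least
$$\frac{I_n}{\mathcal J_n+\pi^2I_n/M^2}\ge\frac{M^2}{M^2+\pi^2}-o(1).$$
As the loss is bounded, replacing $p$ by $w^2$ and conditioning on $\Omega$ changes this risk by $o(1)$. The resulting prior is carried by $\mathcal P_n$, which proves the theorem. □

### 4.3 Proof of Corollary 1

Let $\Xi=\{8\Gamma(2H+1)\sin(\pi H)\sigma^2n/\kappa\}^{1/(2H+1)}$. For any sequence $p_n\in\mathcal D$, let $M_n$ be the measure with mass $a_k^2/\Xi$ at each point $\xi_k/\Xi$. By (6), for $t>0$,
$$\int(1-\cos tx)\,dM_n(x)=\frac{2n}{\Xi}\,\omega_{p_n}(t/\Xi)^2\to\frac{\kappa\,t^{2H}}{4\Gamma(2H+1)\sin\pi H}=\frac\kappa{2\pi}\int_0^\infty\frac{1-\cos tx}{x^{2H+1}}\,dx .$$
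These are exponents of symmetric infinitely divisible laws. Convergence of such laws implies vague convergence of their Lévy measures away from 0 [19, Theorem 8.7]. So $M_n\to(\kappa/2\pi)x^{-2H-1}dx$ vaguely on $(0,\infty)$.

Fix $0<x<x'$. The bands with $\xi_{k_j}/\Xi\in[x,x')$ contain $(1+o(1))\kappa\Xi(x'-x)/(2\pi)$ indices. The average of $a_k^2$ over them tends to the average of $y^{-2H-1}$ over $[x,x']$. The function $s\mapsto s^2/(1+s)$ is convex, so Jensen's inequality on finer and finer partitions gives
$$\liminf_n\frac{I_n(p_n)}{\Xi^3}\ge\frac\kappa{2\pi}\int_0^\infty\frac{x^{1-2H}}{1+x^{2H+1}}\,dx=\frac{I_n^*}{\Xi^3}.$$
With Theorem 2, this proves the claim about the posterior median.

For the lower bound, let $u_0$ have a small nonzero first coefficient, the coefficients
$$\pm\{2\Gamma(2H+1)\sin(\pi H)\sigma^2/\kappa\}^{1/2}\,\xi_k^{-H-1/2}\qquad(k\ge k_0),$$
and no others. For $k_0$ large, random signs make the norms $\|u_{0,[j]}\|_\infty$ at most $k_j^{-1/4}$ with positive probability, by the argument used for $\Omega$. Fix such signs and let $p_0=w_{u_0}^2$.

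Riemann sums give $\omega(t)^2\sim\sigma^2t^{2H}$ and $I_n(p_0)\sim I_n^*$. The first coefficient makes $\omega$ positive on $(0,1/2]$, so $p_0\in\mathcal C(H,L_0/2)$ for some $L_0$. The right side of (17), summed over all $j$, is $o(t^{2H})$ as $t\to0$ and does not depend on $n$. Hence there is $\psi_0$ tending to 0 at 0 such that $\mathcal P_n\subset\mathcal D$ whenever $L\ge L_0$ and $\psi\ge\psi_0$. Theorem 3 completes the proof. □

## 5 Appendix: standard tools

**(T1) Posterior contraction** [10, Theorems 8.9 and 8.20]. Consider i.i.d. data, and let $D_n\to\infty$ with $D_n\le D_n'=o(n)$. Suppose the prior gives mass at least $e^{-D_n}$ to parameters whose log-likelihood ratio to the truth has first and second moments at most $D_n/n$ in absolute value. Suppose a sieve has prior mass at least $1-e^{-6D_n}$ and is covered by $e^{D_n'}$ Hellinger balls of radius $n^{-1/2}$. Then the posterior concentrates on the part of the sieve within squared Hellinger distance $CD_n'/n$ of the truth. The underlying bounds are non-asymptotic, so the truth may depend on $n$.

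**(T2) Uniform deviations.** Suppose a deterministic family of functions $g$ is covered by $e^{D_n}$ uniform balls of radius $1/n$, with $D_n\preceq K$. Bernstein's inequality and a union bound give
$$\sup_g\Big|\sum_i\{g(S_i,\varepsilon_i)-Eg\}\Big|\preceq\sqrt{nK}\,\sup_g\|g\|+K\sup_g\|g\|_\infty+1 .$$
Every family used above depends on $(h,u)\in\mathcal A_n$ with a Lipschitz constant $n^{O(1)}$, so one can take $D_n=O(N\log n)$.

**(T3) Gaussian quadratic polynomials** [18]. If $\zeta$ is standard normal and $Y=\langle l,\zeta\rangle+\langle\zeta,A\zeta\rangle$, then for a universal $c>0$,
$$P(|Y-EY|>t)\le4\exp\Big\{-c\min\Big(\frac{t^2}{|l|^2+\|A\|_{HS}^2},\frac t{\|A\|_{op}}\Big)\Big\}.$$

**(T4) Gram matrices** [24, Theorem 1.1]. If the $Y_i\in\mathbb R^N$ are i.i.d. with $EY_iY_i^\top=\mathrm{Id}$ and $|Y_i|^2\le CN$, then for $0<t<1$,
$$P\Big(\Big\|n^{-1}\sum_iY_iY_i^\top-\mathrm{Id}\Big\|_{op}>t\Big)\le2Ne^{-nt^2/(3CN)} .$$

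**(T5) The van Trees inequality** [11]. Let a model be absolutely continuous in $\theta$, with centered score and constant Fisher information $\mathcal J$. Let the prior density be absolutely continuous, vanish at the endpoints of a compact interval, and have information $\mathcal J_0$. Then every estimator has quadratic Bayes risk at least $1/(\mathcal J+\mathcal J_0)$.
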